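# Loss Cycles in Federated Learning With Quantized or Pruned Weights: A Threshold in Dimension and Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated methods such as GWEP evaluate gradients at a quantized and pruned copy of the model. Their guarantees bound the gradient at a randomly chosen round, with an error floor that vanishes as the bit width $b$ grows. We study how far this extends to the loss and to the last iterate. Let the loss depend on $d\ge2$ weights and have bounded derivatives up to order $p\ge2$. If $d>p$, then for every large $b$ we construct a loss on which GWEP, with exact gradients and a sufficiently small base learning rate, cycles forever between almost the global minimum and almost the global maximum. The height of the cycle does not shrink with $b$. If $d=p$, the worst-case persistent oscillation of the loss caused by quantization is $\Theta(b^{-d})$, and if $d<p$ it is $2^{-\Theta(b)}$. The upper bounds assume bounded iterates, bounded unbiased gradients, and a second-moment parameter tending to one. The case $d=p$ rests on a sharp quantitative Sard theorem: the values taken on a unit cube where the gradient norm is at most $\gamma$ have measure $O(\ln^{-d}(1/\gamma))$. Finally, with $p+3$ weights and no quantization, dynamically pruning one arbitrarily small weight can also produce a cycle of constant height.**

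***Index Terms*—Federated learning (FL), last-iterate convergence, lower bounds, model pruning, quantization, Sard's theorem.**

## I. Introduction

Small devices can take part in federated learning (FL) only if the model they run is small. The GWEP method of Prakash *et al.* [1] therefore keeps full-precision weights at the server and lets clients work on a quantized and pruned copy. The clients return compressed Adam updates with error feedback.

For smooth nonconvex losses, [1, Theorem 1] bounds the expected squared gradient at a uniformly random round by $O(\ln T/\sqrt T)$ plus a floor. The floor is proportional to the relative weight quantization error, so it decays exponentially in the bit width $b$. Remark 1 of [1] interprets this as convergence to a neighborhood of a stationary point, governed by the compression levels. Related analyses also concern a random round [2]–[5].

A deployed system, however, usually keeps its last model and judges it by its loss. With exact gradients and small steps, one would expect enough bits to prevent the loss from rising appreciably. We determine when this is true. Our contributions are as follows.

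1) We construct losses on which rounding drives training uphill indefinitely, provided that the base learning rate is small enough. Under the smoothness assumption of [1], three active weights give oscillations of constant size in both the loss and the gradient, however large $b$ is. With four, one loss serves all large $b$, with an initial point depending on $b$.
2) We obtain a cycle of constant height from dynamic magnitude pruning alone. This also shows that the floor in [1, Theorem 1], which vanishes without quantization, needs a separate pruning term.
3) We prove a sharp bound on near-critical values when the order of smoothness equals the dimension. In this case, Yomdin's quantitative Sard theorem [7] gives only a constant, and Bates' theorem [9] gives no rate.
4) We combine these results into the trichotomy of Table I.

**TABLE I. Worst-case persistent oscillation of the loss (setting of Corollary 1)**

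| Active weights $d$, smoothness order $p$ | Lower bound | Upper bound |
|---|---|---|
| $d>p$ | constant | constant |
| $d=p$ | $b^{-d}$ | $b^{-d}$ |
| $2\le d<p$ | $2^{-(p-d)b}$ | $2^{-(p-d)b/(p-1)}$, following [6], [7] |

Section II collects the tools, and Section III gives the system model. Section IV presents the cycles, and Section V the upper bounds. Section VI discusses related work, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Smooth Losses

Let $d,p\ge2$ be integers. We write $\mathcal F_{d,p}$ for the functions $f:\mathbb R^d\to\mathbb R$ with $\|D^jf\|\le1$ in operator norm for $1\le j\le p$. A bound at the top order $p$ means that $D^{p-1}f$ is Lipschitz with that constant. Up to scaling, $p=2$ is the Lipschitz-gradient setting of [1].

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $p$. A constant $K$ may depend on every parameter except the base learning rate $\alpha$ and the round $t$. Lebesgue measure is denoted by $|\cdot|$. Neighborhoods of polygons, edges, and vertices are taken in the maximum norm.

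### B. Known Results

*Fact 1 (Whitney Extension [11, Ch. VI]):* Let $Z\subset\mathbb R^d$ be closed, and let $a:Z\to[0,A]$ satisfy $|a(x)-a(y)|\le C\|x-y\|^p$. Then $a$ extends to $W:\mathbb R^d\to[0,A]$ with
$$\|D^jW(x)\|\le C'\operatorname{dist}(x,Z)^{p-j},\qquad 1\le j\le p.$$

This is the extension theorem with all prescribed derivatives zero. In that case, the extension is a convex combination of values of $a$.

*Fact 2 (Remez Inequality [12]):* Let $P$ be a polynomial of degree at most $d$, and let $S\subset[0,1]^d$ have measure at least $\eta>0$. Then $\sup_{[0,1]^d}|P|\le C(d,\eta)\sup_S|P|$.

*Fact 3 (Yomdin [7], [8]):* Let $P$ be a polynomial of degree less than $p$ on a ball of radius $r$ in $\mathbb R^d$. Its values at points with $\|\nabla P\|\le\gamma$ can be covered by $C$ intervals of length $\gamma r$.

Apply Fact 3 to the Taylor polynomial of degree $p-1$ of a function with $\|D^pf\|\le1$. For a cube $Q$ of side $r$, this gives
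$$\big|f(\{x\in Q:\|\nabla f(x)\|\le\gamma\})\big|\le Cr^p\qquad\text{if }\gamma\le r^{p-1}.\tag{1}$$

## III. System Model

We study the recursion analyzed in [1], with $N$ clients, one local step per round, and constant momentum. The loss depends on $d$ *active* weights. The model may also contain *idle* weights, on which the loss does not depend.

Let $k=2^{b-1}-1$. The weight quantizer $Q_w$ rounds each entry of $w$ to an adjacent multiple of $\|w\|_\infty/k$ and leaves exact multiples unchanged. Both nearest and stochastic rounding are allowed. Magnitude pruning of $Q_w(w_t)$ gives the deployed model $z_t$.

Client $n$ obtains a gradient estimate $g_t^n$ at $z_t$, and the updates are
$$
\begin{aligned}
m_t^n&=\beta m_{t-1}^n+(1-\beta)g_t^n, & v_t^n&=\theta_tv_{t-1}^n+(1-\theta_t)[g_t^n]^2,\\
u_t^n&=\alpha_tm_t^n/\sqrt{v_t^n+\epsilon}, & \hat g_t^n&=Q_g(u_t^n+e_t^n),\\
e_{t+1}^n&=u_t^n+e_t^n-\hat g_t^n, & w_{t+1}&=w_t-\tfrac1N\textstyle\sum_n\hat g_t^n .
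\end{aligned}\tag{2}
$$
Here $\alpha_t=\alpha/\sqrt t$, $\beta\in[0,1)$, $\theta_t\in[0,1]$, $\epsilon>0$, and $m_0^n=v_0^n=e_1^n=0$. The following assumptions hold throughout.

*Assumption 1:* Given the past and $z_t$, the estimate $g_t^n$ has mean $\nabla f(z_t)$. Moreover, $\|g_t^n\|\le G$, where $G\ge1$.

*Assumption 2:* For some $\tau_g\in(0,1]$, we have $\|Q_g(x)-x\|\le(1-\tau_g)\|x\|$. Zero entries of $x$ remain zero in $Q_g(x)$.

We put $\chi=\sqrt{1+G^2/\epsilon}$. Our main quantity is the *swing* of a run,
$$\Omega=\limsup_{t\to\infty}f(w_t)-\liminf_{t\to\infty}f(w_t).$$

## IV. Cycles That Climb the Loss

We first remove momentum and error feedback through virtual iterates, a device used in [2] and [16].

*Lemma 1 (Virtual Iterates):* Along every run, there are diagonal matrices $B_t^n$ and points $\tilde w_t$, with $\tilde w_1=w_1$, such that
$$\tilde w_{t+1}=\tilde w_t-\frac1N\sum_nB_t^ng_t^n,\qquad \|\tilde w_t-w_t\|\le K\alpha_t,$$
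$$\frac{(1-\beta)\alpha_t}{\chi\sqrt\epsilon}I\preceq B_t^n\preceq\frac{\alpha_t}{\sqrt\epsilon}I.$$
If $\theta_t\to1$, then $B_t^n=\alpha_t(P_t^n+o(1))$, where $P_t^n=\operatorname{diag}(v_{t-1}^n+\epsilon)^{-1/2}$.

*Proof:* See Appendix A. ∎

Next, we build a closed track with a long, almost flat ascent and a steep descent. The ascent follows an Osgood curve [13] and carries a function of Whitney's type [10].

*Lemma 2 (The Track):* For all sufficiently small $\Delta>0$, there exist a height $A$, a function $F:\mathbb R^d\to[0,A]$ with $\|D^jF\|\le C$ for $1\le j\le p$, and a simple closed axis-parallel polygon $\Gamma\subset[-\frac14,\frac12]^d$. Its vertices $y_0,y_1,\dots$, indexed cyclically, and its unit edge directions $\nu_0,\nu_1,\dots$ have the following properties.

1) $A\asymp1$ if $d>p$, $A\asymp\ln^{-d}(1/\Delta)$ if $d=p$, and $A\asymp\Delta^{p-d}$ if $d<p$.
2) The number of edges is even, and their lengths lie in $[10\Delta,20\Delta]$. Disjoint edges are at least $10\Delta$ apart.
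3) On its $4\Delta$-neighborhood, each edge $i$ is of one of two types. It is *flat* if $\|D^jF\|\le C\Delta^{p-j}$ for $1\le j\le p$. It is *downhill* if $-\nabla F$ is a nonnegative multiple of $\nu_i$. All edges designated downhill have the same direction.
4) $F(y_0)=0$, and a chain of flat edges leads from $y_0$ to a vertex where $F=A$.
5) At least a fraction $c$ of the edges are flat with $F\ge A/2$ on their neighborhoods. On the neighborhood of some downhill edge, $\|\nabla F\|\ge cA^{1-1/p}$.

If $d>p$, then $F$ can be chosen independently of $\Delta$.

*Proof:* See Appendix B. ∎

A perturbation of height $O(\Delta^p)$ can make the negative gradient point forward at every grid point near the track. Clients see only these gradients, so they follow the track even where it rises. Define
$$H_b=\begin{cases}1,&d>p,\\ b^{-d},&d=p,\\ 2^{-(p-d)b},&d<p.\end{cases}$$

*Theorem 1 (Quantization):* Let the model have $d$ active weights and at least one idle weight, and let pruning keep at least $d+1$ weights. For every $b\ge b_0(d,p)$, there are $f\in\mathcal F_{d,p}$ and $w_1$ with the following property. Use exact gradients, any rounding rule, and any $N,\beta,\theta_t,\epsilon,Q_g$ as in Section III. If $\alpha$ is sufficiently small in terms of $b$ and these parameters, then every run satisfies $\|w_t\|_\infty\le1$ and the following.

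1) Both $f(w_1)$ and $\liminf f(w_t)$ are within $C2^{-pb}$ of $\inf f$, and $\limsup f(w_t)$ is within $C2^{-pb}$ of $\sup f$. Moreover, $\Omega\ge cH_b$.
2) $\limsup\|\nabla f(w_t)\|\ge cH_b^{1-1/p}$.
3) The rounds with $f(w_t)\ge f(w_1)+cH_b$ have lower density at least $c(1-\beta)/\chi$.

The same statements hold for $z_t$. If $d\ge p+2$, a single $f$ gives $\Omega\ge c$, 2), and 3) for all $b\ge b_0$, with $w_1$ depending on $b$.

*Proof:* See Appendix C. ∎

*Remark 1:* Take $p=2$ and $d=3$. By 2), the guarantee of [1] has no last-iterate version whose floor vanishes as $b\to\infty$. By 3), even a randomly selected model is, with probability bounded below independently of $b$, worse than the initial model by a constant. The proof uses the optimizer only through Lemma 1, so it also covers gradient descent with or without momentum. One idle weight fixes the scale $\|w\|_\infty$ and is unnecessary for a fixed-range quantizer.

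*Theorem 2 (Pruning):* Let the model have $p+3$ weights, and let $Q_w$ and $Q_g$ be identities. In every round, prune only the weight of smallest magnitude, with a fixed order for ties, and update all weights by (2) with exact gradients. For every sufficiently small $\Delta>0$, there are $f\in\mathcal F_{p+3,p}$ and $w_1$ such that, for all sufficiently small $\alpha$,
$$\|w_t\|_\infty\le1,\qquad\|z_t-w_t\|\le\Delta,\qquad\Omega\ge c,$$
$$\limsup_t\|\nabla f(z_t)\|\ge c,\qquad\inf_t\|\nabla f(z_t)\|\ge c\Delta^{p-1}.$$

*Proof:* See Appendix D. ∎

*Remark 2:* The floor in [1, Theorem 1] is proportional to $(1-\tau_w)(1+\sqrt{\tau_p})$, where $1-\tau_w$ and $\sqrt{\tau_p}$ are the relative quantization and pruning errors. It is zero in the setting of Theorem 2, which contradicts the last inequality above.

## V. Convergence Analysis

Asymptotically, the loss can rise only through values that it takes at points of small gradient. We therefore bound the measure of these values in the borderline case $d=p$.

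*Theorem 3 (Near-Critical Values):* Let $d\ge2$, and let $f:[0,1]^d\to\mathbb R$ have a $1$-Lipschitz derivative of order $d-1$. For $0<\gamma\le1/2$,
$$\big|f(\{x:\|\nabla f(x)\|\le\gamma\})\big|\le\frac{C}{\ln^d(1/\gamma)}.$$
For every sufficiently small $\gamma$, some such $f$ attains this bound up to a constant depending only on $d$.

*Proof:* See Appendix E. ∎

The idea is that a cube with many near-critical values must contain a transition layer separating its low values from its high values. Layers at different scales have bounded weighted overlap. Adding their volumes gives an inequality that improves itself under iteration.

*Theorem 4 (Upper Bound):* Let $f\in\mathcal F_{d,p}$ with $d\le p$, and let $\theta_t\to1$. Suppose that $\|w_t\|_\infty\le1$ and that the active part of $z_t-w_t$ has norm at most $\delta$, where $0<\chi\delta\le1/2$. Then, almost surely,
$$\Omega\le\begin{cases}C\ln^{-d}\big(1/(\chi\delta)\big),&d=p,\\ C(\chi\delta)^{(p-d)/(p-1)},&d<p,\end{cases}$$
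and
$$\limsup_t\|\nabla f(w_t)\|^2\le32\chi\Omega+16\chi^2\delta^2.$$

*Proof:* See Appendix F. ∎

The schedule $\theta_t=1-\theta/t$ of [1] satisfies the hypothesis.

*Corollary 1:* Fix $d,p\ge2$, the parameters $N,G,\beta,\epsilon,Q_g$, and a schedule $\theta_t\to1$. Use $b$-bit weights without pruning. Let $\Omega^*(b)$ be the supremum of $\mathbb E[\Omega]$ over losses in $\mathcal F_{d,p}$, numbers of idle weights, gradient oracles, initial points, and $\alpha>0$ for which $\|w_t\|_\infty\le1$ always holds. As $b\to\infty$,
$$\Omega^*(b)=\begin{cases}\Theta(1),&d>p,\\ \Theta(b^{-d}),&d=p,\\ 2^{-\Theta(b)},&d<p.\end{cases}$$
For $p=2$, the corresponding worst case of $\limsup\|\nabla f(w_t)\|$ is $\Theta(1/b)$ if $d=2$ and $\Theta(1)$ if $d\ge3$.

*Proof:* Theorem 1 gives the lower bounds. For $d\le p$, apply Theorem 4 with $\delta=\sqrt d/k$. For $d>p$, use $\|\nabla f\|\le1$, which gives $\Omega\le2\sqrt d$. ∎

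## VI. Related Work

GWEP combines quantized Adam [2] with dynamic pruning [3]. Later analyses cover general compressed representations [4] and floating-point formats [5]. Their nonconvex guarantees concern averaged gradients, which need not detect a long ascent with a tiny gradient. Nagel *et al.* [18] studied oscillations between adjacent quantization levels. Xu *et al.* [19] showed tightness of grid-scale floors with a quadratic centered inside a grid cell. Our cycles instead span a constant fraction of the weight range.

The closest work is that of Tadić and Doucet [6] on stochastic gradient search with asymptotic bias $\eta$. For $p>d$, they used Yomdin's theorem to bound the oscillation of the loss by $O(\eta^{(p-d)/(p-1)})$. The case $d<p$ of Theorem 4 adapts their result to (2), and our reduction to near-critical values follows [6] and [15]. Bolte *et al.* [17] obtained power-law bounds for semialgebraic losses. The rate at $d=p$ is not covered by these results.

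Whitney [10] constructed a function that is nonconstant on an arc of critical points. Hurley [14] showed that a gradient flow can have chain-recurrent points other than equilibria. The possibility of recurrence under arbitrary small perturbations is therefore known. Our constructions realize it through rounding or magnitude pruning, with exact gradients of a fixed loss, and quantify its height.

Bates [9] proved that the exact critical values have measure zero under the hypothesis of Theorem 3. To our knowledge, the sharp rate for near-critical values is new.

## VII. Conclusion

Whether more bits stabilize the loss in the worst case depends on how the number of active weights compares with the order of smoothness. Extra bits help exponentially below the threshold and polynomially at it. Above it, they give no vanishing guarantee.

Our examples are specially constructed and use small learning rates, and we do not claim that these cycles occur in standard neural networks. The exact exponential rate for $d<p$ remains open.

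## Appendix A: Proof of Lemma 1

Put $V_t^n=\operatorname{diag}(v_t^n+\epsilon)^{-1/2}$ and
$$B_t^n=(1-\beta)\sum_{r\ge t}\beta^{r-t}\alpha_rV_r^n.$$
Define $\tilde w_t$ by the stated recursion. These are pathwise definitions and may depend on later rounds. The bounds on $B_t^n$ follow because the entries of $v_t^n$ lie in $[0,G^2]$.

Let $\bar e_t$ be the average of the $e_t^n$. By (2),
$$w_t-\bar e_t=w_1-\frac1N\sum_n\sum_{r<t}u_r^n.$$
Expanding the momentum, this differs from $\tilde w_t$ by the client average of
$$(1-\beta)\sum_{s<t}\sum_{r\ge t}\beta^{r-s}\alpha_rV_r^ng_s^n,$$
whose norm is at most $\alpha_tG/((1-\beta)\sqrt\epsilon)$. Assumption 2 and the inequality $\alpha_s\le(t-s+1)\alpha_t$ give
$$\|e_t^n\|\le\frac G{\sqrt\epsilon}\sum_{s<t}(1-\tau_g)^{t-s}\alpha_s\le K\alpha_t.$$
Hence $\|\tilde w_t-w_t\|\le K\alpha_t$. Finally, for $r\ge t$,
$$\|\alpha_rV_r^n-\alpha_tP_t^n\|\le K\alpha_t(r-t+1)\Big(t^{-1}+\sup_{s\ge t}(1-\theta_s)\Big).$$
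Summing against $(1-\beta)\beta^{r-t}$ proves the last claim. ∎

## Appendix B: Proof of Lemma 2

*Scales.* Let $\varrho=3^{-d/p}$. Put $\sigma=2\varrho/(1-3\varrho)$ if $d>p$, and $\sigma=1$ otherwise. For a depth $J$, define gaps and side lengths by
$$s_j=h\varrho^j,\qquad \ell_J=\sigma s_J,\qquad\ell_{j-1}=3\ell_j+2s_j.$$
Choose $h$ so that $\ell:=\ell_0=1/4$, that is,
$$h\Big[\sigma(3\varrho)^J+\frac23\sum_{j=1}^J(3\varrho)^j\Big]=\frac14.$$
The bracket equals $\sigma$ if $d>p$, equals $1+2J/3$ if $d=p$, and is of order $(3\varrho)^J$ if $d<p$.

Take the largest $J$ with $\min(s_J,\ell_J)\ge10\Delta$. Then $s_J\asymp\Delta$ and $J\asymp\ln(1/\Delta)$. Setting $A=h^p=3^{dJ}s_J^p$ gives property 1).

*The ascent.* Start with $[0,\ell]^d$, to be crossed from the origin to the opposite corner. Replace each cube of level $j-1$ by $3^d$ children of side $\ell_j$, separated by gaps $s_j$. After reflections, we may assume that the parent is crossed upward in every coordinate.

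Order the children $i\in\{0,1,2\}^d$ in serpentine order, with $i_1$ changing fastest. Cross child $i$ between opposite corners, going upward in coordinate $l$ exactly when $\sum_{m\ne l}i_m$ is even.

When the order changes $i_l$, all indices $i_m$ with $m<l$ are even. The change is upward exactly when $\sum_{m>l}i_m$ is even. Thus the two children are crossed in the direction of this change in coordinate $l$, and in opposite directions in every other coordinate. The exit of the first therefore faces the entrance of the second. Join them by an axis-parallel *connector* of length $s_j$. Cross each level-$J$ cube along $d$ of its edges.

*The return.* From $(\ell,\dots,\ell)$, make the following moves in order:

- raise $x_1$ to $2\ell$;
- lower $x_2$ to $-\ell$;
- lower $x_3,\dots,x_d$ to $0$;
- lower $x_1$ to $0$;
- raise $x_2$ to $0$.

Count the first and last of these segments as connectors too. The result is a simple cycle in a product grid with spacings at least $10\Delta$. Refine this grid so that its spacings lie in $[10\Delta,20\Delta]$, and let $y_0=0$. Grid graphs are bipartite, so property 2) follows.

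*Heights.* Let $Z$ be the union of the connectors. On each connector, let $a$ be $A3^{-dJ}$ times the number of level-$J$ cubes preceding it on the ascent. The last return segment has value $0$. Across a level-$j$ cube, $a$ rises by $s_j^p$. We claim that
$$|a(x)-a(y)|\le\max(3^d,\sigma^{-p})\,\|x-y\|_\infty^p\qquad(x,y\in Z).\tag{3}$$

We prove (3) inside each level-$j$ cube by downward induction. At level $J$, only two corners are involved, and (3) is immediate. At level $j<J$, it holds if $\|x-y\|_\infty\ge s_{j+1}$, since $s_j^p=3^ds_{j+1}^p$.

Otherwise, associate with each point the child containing it, or the two children joined by its connector. These index sets are boxes in $\{0,1,2\}^d$. If they were disjoint, a full gap would separate $x$ and $y$ in some coordinate. They therefore share a child. Projection onto this child preserves both values of $a$ and does not increase the distance, so the induction hypothesis applies. Projection onto $[0,\ell]^d$ handles the two outer connectors.

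*The function.* Extend $a$ to $W$ by Fact 1. Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\zeta'\ge1$ on $[\frac13,\frac23]$. Put
$$\psi(x)=A\,\zeta\big(2(x_2-\ell/3)/s_1\big),\qquad F=\omega W+(1-\omega)\psi.$$
Here $\omega$ is a smooth cutoff with values in $[0,1]$. It equals $1$ within $\ell/3$ of $[0,\ell]^d$ and vanishes beyond distance $2\ell/3$.

Since $s_1\asymp h$, we have $\|D^j\psi\|\le Ch^{p-j}\le C$, and the global bounds on $F$ follow. Since $s_1\le\ell/2$, the function $\psi$ varies only where $\ell/3\le x_2\le7\ell/12$.

Near the second return segment, $F=\psi$, and we designate its edges downhill. All other edges are flat, for the following reasons.

- Near the ascent, $F=W$ and the distance to $Z$ is at most $C\Delta$.
- Near the outer connectors, $\psi$ equals their constant height, and $\|D^j(W-\psi)\|\le C\Delta^{p-j}$ for $0\le j\le p$.
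- Near the remaining return segments, $F=0$.

This proves 3) and 4).

The last level-1 cube contains a constant fraction of the length of $\Gamma$. Indeed, the level-1 subcurves are congruent, each has length at least $\ell_1\ge c$, and the rest of $\Gamma$ has length at most $C$. Near this subcurve, $F\ge(1-3^{-d})A-C\Delta^p\ge A/2$. On the middle third of the transition of $\psi$, we have $\|\nabla\psi\|\ge ch^{p-1}$. This part contains the neighborhood of a downhill edge because $s_1/\Delta\to\infty$. Hence 5) holds.

If $d>p$, then $h$, $s_j$, and $\ell_j=\sigma s_j$ do not depend on $J$. The sets $Z$ increase with $J$, and their heights agree. We may therefore apply Fact 1 once, to the closure of their union. ∎

## Appendix C: Proof of Theorem 1

*The loss.* Apply Lemma 2 with $\Delta=1/k$. For $z$ within $3\Delta$ of $\Gamma$, define a direction $\nu(z)$ as follows.

- If $z$ is within $3\Delta$ of a vertex $y_i$, put $\nu(z)=\nu_{i-1}$ when $\langle z-y_i,\nu_{i-1}\rangle<0$, and $\nu(z)=\nu_i$ otherwise.
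- In the remaining case, $z$ is within $3\Delta$ of a unique edge $i$. Put $\nu(z)=\nu_i$.

For each such $z\in\Delta\mathbb Z^d$, set $q_z=-\Delta^{p-1}\nu(z)-\nabla F(z)$ if $z$ is within $3\Delta$ of a flat edge. Otherwise, set $q_z=-\Delta^{p-1}\nu(z)$. Let $\kappa$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/3$. Define
$$f(x)=c_0\Big[F(x)+\sum_z\langle q_z,x-z\rangle\,\kappa\big((x-z)/\Delta\big)\Big].\tag{4}$$

The added terms have disjoint supports, and their derivatives of order $0\le j\le p$ are at most $C\Delta^{p-j}$. Thus $f\in\mathcal F_{d,p}$ for a small $c_0=c_0(d,p)$. At each of these grid points,
$$-\nabla f(z)=\lambda_z\nu(z),\qquad\lambda_z\ge c_0\Delta^{p-1},\tag{5}$$
with equality near flat edges.

Start the active weights at $y_0$, one idle weight at $1$, and all other idle weights at $0$. By Assumption 2, the idle weights never move. While the active weights remain in $[-1,1]$, the grid is therefore $\Delta\mathbb Z^d$ and pruning changes nothing. We omit idle coordinates below.

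*The run.* Choose $\alpha$ so small that $\|\tilde w_t-w_t\|\le\Delta/4$ and $\|\tilde w_{t+1}-\tilde w_t\|\le\Delta/4$. Then $\|z_t-\tilde w_t\|_\infty\le5\Delta/4$. By (5) and Lemma 1, each virtual step near the track is a positive multiple of $\nu(z_t)$, of length at least $\alpha_t/K$.

Suppose that stage $i$ begins with $\tilde w_t$ within $3\Delta/2$ of $y_i$. Let it end at the first round with $\langle z_t-y_{i+1},\nu_i\rangle\ge0$. We claim that $\tilde w_t$ stays within $3\Delta/2$ of edge $i$. As long as it does, $z_t$ is within $3\Delta$ of this edge, and only two moves are possible.

- A move along $\nu_i$ starts with $\langle\tilde w_t-y_{i+1},\nu_i\rangle<5\Delta/4$.
- A move along $\nu_{i-1}\ne\nu_i$ requires $\langle z_t-y_i,\nu_{i-1}\rangle<0$, so it starts with $\langle\tilde w_t-y_i,\nu_{i-1}\rangle<5\Delta/4$.

Neither move leaves the neighborhood, which proves the claim.

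Each move increases $\langle\tilde w_t,\nu_{i-1}+\nu_i\rangle$ by at least $\alpha_t/K$. Since $\sum_t\alpha_t=\infty$, the stage ends. At that round, $\langle\tilde w_t-y_{i+1},\nu_i\rangle\ge-5\Delta/4$, so $\tilde w_t$ is within $3\Delta/2$ of $y_{i+1}$. By induction, the run circles $\Gamma$ forever.

Both $w_t$ and $z_t$ come within $3\Delta$ of every vertex on every lap. Lemma 2 and $\Delta^p=o(A)$ now give statements 1) and 2).

*Time spent at high loss.* In each stage, the virtual iterate travels a distance of order $\Delta$. By (5) and Lemma 1, the sum of $\alpha_t$ over a flat stage is at least $c(1-\beta)/\chi$ times the sum over any stage.

The sum over a lap is bounded. A lap starting at round $t$ therefore lasts $O(\sqrt t)$ rounds, and the ratio of its step sizes tends to one. Statement 3) follows from property 5) of Lemma 2.

*One loss for all large $b$.* If $d\ge p+2$, apply Lemma 2 in dimension $d-1$, with $F$ independent of the grid step $\Delta_b$. Regard $F$ as a function on $\mathbb R^d$, and place the track for width $b$ in the hyperplane $x_d=20\Delta_b$.

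The added terms in (4) for this track are supported where $16\Delta_b\le x_d\le24\Delta_b$. These slabs are disjoint because $\Delta_{b+1}\le\Delta_b/2$. Add the terms for all $b\ge b_0$. The sum converges in $C^{p-1}$, and disjointness preserves the Lipschitz bound on $D^{p-1}f$ up to a constant. The preceding argument applies to each $b$ separately. ∎

## Appendix D: Proof of Theorem 2

Write $w=(x,q,q')$ with $x\in\mathbb R^{p+1}$, ordered so that ties keep $q$. Take the track of Lemma 2 in dimension $p+1$, translated into $[\frac18,\frac78]^{p+1}$. Start at $(y_0,\Delta,\Delta)$.

The weight $q'$ will stay equal to $\Delta$, and $q$ will stay close to it. The deployed pair is then $(q,0)$ if $q\ge\Delta$, and $(0,\Delta)$ otherwise. Put $o_i=(\Delta,0)$ for even $i$ and $o_i=(0,\Delta)$ for odd $i$.

With $\zeta$ from Appendix B, let $\xi_i(x)=\langle y_{i+1}-x,\nu_i\rangle/\Delta$ and
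$$U_i=\Delta^p\xi_i+(-1)^i\Delta^{p-1}(q-o_{i,1})\big(1-\zeta(\xi_i)\big)+\mathbf 1_{\{i\text{ flat}\}}\big(F(y_i)-F(x)\big).$$

Choose a cutoff $\omega_i$ equal to $1$ on the product of the $3\Delta$-neighborhood of edge $i$ and the $\Delta/4$-neighborhood of $o_i$. Let it be supported in the corresponding product with radii $4\Delta$ and $\Delta/3$, with $\|D^j\omega_i\|\le C\Delta^{-j}$. These supports are disjoint by property 2) of Lemma 2. Also, $\|D^j(\omega_iU_i)\|\le C\Delta^{p-j}$ for $0\le j\le p$. Hence, for a small constant $c_0$,
$$f=c_0\Big(F+\sum_i\omega_iU_i\Big)\in\mathcal F_{p+3,p}.$$

A stage is now a maximal interval with a constant mask. Suppose that stage $i$ starts with $\tilde x$ within $3\Delta/2$ of $y_i$, and with $q$ having just crossed the threshold $\Delta$. For $i=0$, $q$ starts at the threshold with zero momentum. While $\omega_i=1$ around $z_t$ and $|q-\Delta|\le K\alpha$, the gradient at $z_t$ has the following form for small $\alpha$.

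- Its $q'$-component is zero.
- Its $x$-component is $-\lambda\nu_i$ with $\lambda\ge c_0\Delta^{p-1}/2$.
- Its $q$-component is $(-1)^ic_0\Delta^{p-1}(1-\zeta(\xi_i))$.

Thus $\tilde x$ moves only along $\nu_i$, and $\tilde q$ moves only in the direction of the next mask change. The stage starts with $q$ within one step of $\Delta$. By Lemma 1, $|q-\Delta|\le K\alpha$ throughout the stage, with the same $K$ for all stages.

Until $\xi_i<1$, the $q$-gradient vanishes. The remaining momentum has the direction of the preceding crossing, so the mask cannot change during this time.

Once $\xi_i(\tilde x)\le-1/4$, the virtual weight $\tilde q$ moves by at least $\alpha_t/K$ per round, while $\tilde x$ moves by at most $K\alpha_t$. The mask therefore changes before $\tilde x$ advances by a further $K'\alpha$. For small $\alpha$, the change occurs with $-1\le\xi_i(\tilde x)\le5/4$.

The deployed point has stayed in the interior of the region where $\omega_i=1$, and stage $i+1$ starts within $3\Delta/2$ of $y_{i+1}$. The run therefore circles the track forever. The conclusions follow from Lemma 2, the gradient formulas above, and $|f-c_0F|\le C\Delta^p$. ∎

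## Appendix E: Proof of Theorem 3

For sharpness, take $cF$ from Lemma 2 with $p=d$ and $\Delta^{d-1}=c\gamma$. Along the ascent, its gradient is at most $\gamma$ and it takes every value in $[0,cA]$. We now prove the upper bound.

*Step 1 (Densities).* Let $E=\{\|\nabla f\|\le\gamma\}$ and $J=\lfloor\log_2(1/\gamma)/(d-1)\rfloor$. The *density* of a closed dyadic cube $Q$ is $|f(E\cap Q)|/|Q|$. Let $\lambda_j$ be the largest density among cubes of generation $j$, that is, of side $2^{-j}$. Subadditivity and (1) give
$$\lambda_0\le\lambda_1\le\dots\le\lambda_J\le C.$$
It suffices to prove $\lambda_0\le CJ^{-d}$ for $J\ge1$.

Put $\eta=2^{-d-1}$. Fix $n\ge1$ with $2n\le J$, and write $i=J-2n$ and $\lambda=\lambda_{J-n}$. We will show that
$$\lambda^{1/d}\le C2^{-n/2}\qquad\text{or}\qquad\lambda_i\le\eta\lambda+\frac{C\lambda^{1-1/d}}n.\tag{6}$$
Assume that the first alternative fails, with a sufficiently large constant.

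*Step 2 (Dense cubes are flat).* Define the continuous function
$$R(x)=\max_{1\le j\le d-1}\|D^jf(x)\|^{1/(d-j)}.$$
Taylor's formula gives
$$R(y)\le d\max\{R(x),\|x-y\|\}.\tag{7}$$

We claim that there are constants $m$ and $C_1$, depending only on $d$, with the following property. If a cube $S$ has side $s$, generation at most $J-n-m$, and density at least $\eta\lambda/2$, then
$$\max_SR\le C_1s,\qquad\max_Sf-\min_Sf\le C_1s^d.\tag{8}$$

Each descendant of $S$ after $m$ generations has density at most $\lambda$. Hence at least a fraction $\eta/2$ of these descendants meet $E$.

Rescale $S$ to the unit cube and divide $f$ by $s^d$. The gradient threshold becomes $\gamma/s^{d-1}\le1$. Let $P$ be a Taylor polynomial of degree $d-1$ of the rescaled function, and let $M$ be the maximum of $\|\nabla P\|$ on the cube. On the rescaled set $E$, we have $\|\nabla P\|\le C$. Equivalence of norms on polynomials gives $\|D^2P\|\le CM$. Therefore
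$$\|\nabla P\|\le C+C2^{-m}M$$
on a set of measure at least $\eta/2$.

Fact 2, applied to each component of $\nabla P$, yields $M\le C'+C'2^{-m}M$. For large $m$, we get $M\le2C'$. All derivatives of $P$ of positive order are then bounded, and so are those of the rescaled function up to order $d-1$. Scaling back gives (8).

*Step 3 (Low and high regions).* Let $i\le j\le i+n/2$, $r=2^{-j}$, and $\rho=\lambda^{1/d}r$. Call a cube $Q$ of generation $j$ *rich* if its density is at least $\eta\lambda$.

Divide a rich $Q$ into dyadic cubes of side $s\in(c_2\rho/2,c_2\rho]$. Choose the constant $c_2$ so small that
$$s\le r,\qquad C_1s\le\rho/d,\qquad2C_1s^d\le\eta\rho^d/12.$$
Since the first alternative in (6) fails, these cubes have generation at most $J-n-m$.

Discard the cubes of density less than $\eta\lambda/2$. The remaining cubes satisfy (8), and their near-critical values form a set $Y$ with $|Y|\ge\eta\rho^d/2$. Split $Y$ into three consecutive parts of equal measure. Let $U$ be the union of the remaining cubes with a near-critical value in the lowest part. Define $V$ similarly for the highest part.

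Every one of these cubes has density at most $\lambda$, so
$$|U|,|V|\ge\eta r^d/6.\tag{9}$$
By (8), for all $x\in U$ and $y\in V$,
$$f(y)-f(x)\ge\eta\rho^d/12,\qquad R(x)\le\rho/d.\tag{10}$$

*Step 4 (The transition layer).* Put $\varphi_\rho=(R/\rho)\mathbf 1_{\{R\le2d\rho\}}$. We claim that, with respect to arc length,
$$\int_{[x,y]}\varphi_\rho\ge c\rho\qquad(x\in U,\ y\in V).\tag{11}$$

If $R\le2\rho$ on the segment, then $\|\nabla f\|\le R^{d-1}\le2^{d-2}\rho^{d-1}\varphi_\rho$ there, and (11) follows from (10).

Otherwise, $R(x')=2\rho$ at some point $x'$ of the segment. By (7) and (10), $\|x'-x\|\ge2\rho/d$. Applying (7) in both directions gives $2\rho/d\le R\le2d\rho$ within distance $\rho/d$ of $x'$. Thus $\varphi_\rho\ge2/d$ on a subsegment of length $\rho/d$, which again gives (11).

For every nonnegative $\varphi$,
$$\int_Q\int_Q\Big(\int_{[x,y]}\varphi\Big)dx\,dy\le2^d\sqrt d\,r^{d+1}\int_Q\varphi.$$
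To see this, parametrize the segment as $(1-\tau)x+\tau y$. Change variables in $y$ when $\tau\ge1/2$, and in $x$ otherwise. The Jacobian is at least $2^{-d}$ in both cases.

Combining this inequality with (9) and (11), every rich cube satisfies
$$\int_Q\varphi_\rho\ge c\rho r^{d-1}=c\lambda^{1/d}|Q|.\tag{12}$$

*Step 5 (Summing over scales).* Let $Q_0$ be a cube of generation $i$ with density $\lambda_i$. Its descendants of generation $j$ have density at most $\lambda$. By subadditivity, the rich ones occupy at least a fraction $\lambda_i/\lambda-\eta$ of its volume.

The numbers $\rho_j=\lambda^{1/d}2^{-j}$ are geometric, so $\sum_j\varphi_{\rho_j}\le4d$ pointwise. Summing (12) over the rich cubes in $Q_0$ and over $i\le j\le i+n/2$ gives
$$4d\ge\frac n2\,c\,\lambda^{1/d}\Big(\frac{\lambda_i}\lambda-\eta\Big).$$
This proves (6).

*Step 6 (Iteration).* Put $X_n=n^d\lambda_{J-n}$. The first alternative in (6) gives $X_{2n}\le C$ by monotonicity. In either case,
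$$X_{2n}\le\max\big\{C,\ \tfrac12X_n+CX_n^{1-1/d}\big\}.$$
Since $X_1\le C$, the numbers $X_n$ are bounded by a constant along the powers of two up to $J$. For the largest such $n$, we obtain $\lambda_0\le\lambda_{J-n}\le CJ^{-d}$. ∎

## Appendix F: Proof of Theorem 4

Let $P_t=\frac1N\sum_nP_t^n$. The vectors
$$M_t=\frac1N\sum_nP_t^n\big(g_t^n-\nabla f(z_t)\big)$$
are bounded martingale differences. By Lemma 1,
$$\tilde w_{t+1}-\tilde w_t=-\alpha_t\big(P_t\nabla f(z_t)+M_t+o(1)\big),$$
$$f(\tilde w_{t+1})-f(\tilde w_t)=-\alpha_t\big\langle\nabla f(w_t),P_t\nabla f(z_t)+M_t\big\rangle+o(\alpha_t).\tag{13}$$
The eigenvalues of $P_t$ lie between $1/(\chi\sqrt\epsilon)$ and $1/\sqrt\epsilon$. Hence
$$\langle\nabla f(w_t),P_t\nabla f(z_t)\rangle\ge\frac{\|\nabla f(w_t)\|}{\chi\sqrt\epsilon}\big(\|\nabla f(w_t)\|-\chi\delta\big).\tag{14}$$

Define the *length* of a window of rounds as the sum of its step sizes. Consider a window of length at most $\tau$ starting at round $s$. By the maximal Azuma–Hoeffding inequality, a partial sum of either martingale term above exceeds $\eta$ in norm with probability at most $K\exp(-\eta^2/(K\tau\alpha_s))$. This is summable in $s$. Almost surely, the noise therefore contributes $o(1)$ over all late windows of bounded length.

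*The swing.* Let $\Sigma$ be the compact set of values of $f$ at points of $[-1,1]^d$ with $\|\nabla f\|\le\chi\delta$. Let $I$ be a nondegenerate closed interval disjoint from $\Sigma$. By compactness, (14) is bounded below by a positive constant whenever $t$ is large and $f(\tilde w_t)\in I$.

Suppose that $f(\tilde w_t)$ crosses $I$ upward at arbitrarily late rounds. Split the part of such a crossing that lies in $I$ into windows of length between $1$ and $2$, followed by one shorter window. By (13), the loss decreases over each full window and increases by at most $o(1)$ over the last one. Single steps are also $o(1)$, so the crossing is impossible.

Thus the open interval between $\liminf f(w_t)$ and $\limsup f(w_t)$ lies in $\Sigma$, and $\Omega\le|\Sigma|$. For $d=p$, apply Theorem 3 on $2^d$ unit cubes. For $d<p$, cover $[-1,1]^d$ by $Cr^{-d}$ cubes of side $r=(\chi\delta)^{1/(p-1)}$ and apply (1).

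*The gradient.* Let $g^*=\limsup\|\nabla f(w_t)\|$, and assume that $g^*>4\chi\delta$. Start windows of length $\sqrt\epsilon/4+o(1)$ at rounds where the gradient norm tends to $g^*$.

Within such a window, the iterate moves by at most $(g^*+\delta)/4+o(1)$. The gradient norm therefore stays above $g^*/2$, and (14) is at least $(g^*)^2/(8\chi\sqrt\epsilon)$. By (13), the loss drops by at least $(g^*)^2/(32\chi)-o(1)$. Hence $(g^*)^2\le32\chi\Omega$. ∎
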